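# Global Convergence of the Adaptive Weighted Hybrid Conjugate Gradient Method without Safeguards for C¹ Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jong, Kim and Ri proved that their adaptive weighted hybrid conjugate gradient (AWHCG) method with Armijo backtracking satisfies $\liminf\|g_k\|=0$ on $C^2$ functions with bounded level sets. Their proof relies on a safeguard that enforces an angle condition. We prove the same conclusion for $C^1$ functions with a bounded level set, for all weights and with both safeguards removed. The Fletcher-Reeves bound may also be removed, leaving the nonnegative Hestenes-Stiefel parameter with its original denominator. Under the same assumptions, every cluster point lies on a segment between two stationary cluster points. Hence the whole sequence converges if distinct stationary points have distinct values. An example shows that nonstationary cluster points can occur. For Lipschitz gradients, bounded level sets and dimension at least two, we determine exactly which parameters guarantee $\liminf\|g_k\|=0$.

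**Keywords:** Unconstrained optimization, Conjugate gradient methods, Hestenes-Stiefel method, Backtracking line search, Global convergence

## 1. INTRODUCTION

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f:R^n\to R$ has a continuous gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A two-term conjugate gradient (CG) method has the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_k=-l_kg_k+\beta_kd_{k-1}\quad(k\ge1), \tag{2}$$

with $l_k=1$ in the classical methods. The following rule selects $t_k>0$ without further gradient evaluations.

**Algorithm 1 (Armijo backtracking).** Fix $\rho,\alpha\in(0,1)$. Take for $t_k$ the first of the numbers $t=1,\alpha,\alpha^2,\dots$ such that

$$f(x_k+td_k)\le f_k+\rho t g_k^Td_k. \tag{3}$$

A Wolfe line search requires (3) and the curvature condition $g_{k+1}^Td_k\ge\sigma g_k^Td_k$, where $\rho<\sigma<1$. The Hestenes-Stiefel (HS) [2] and Fletcher-Reeves (FR) [3] parameters are

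$$\beta_k^{HS}=\frac{y_{k-1}^Tg_k}{y_{k-1}^Td_{k-1}},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

Al-Baali [4] proved global convergence of the FR method under a strong Wolfe line search. Powell [5] showed that the HS method can cycle on a nonconvex function. Gilbert and Nocedal [6] extended Al-Baali's theorem to $|\beta_k|\le\beta_k^{FR}$, and noted that a constant multiple of this bound does not suffice in general. They also proved $\liminf\|g_k\|=0$ for $\beta_k=\max\{0,\beta_k^{HS}\}$, assuming a bounded level set, a Lipschitz gradient, sufficient descent and the Wolfe conditions. There the curvature condition provides a lower bound on the denominator of $\beta_k^{HS}$. Algorithm 1 provides no such bound.

Zhang, Zhou and Li [7] used the FR parameter and an Armijo-type search with

$$l_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}, \tag{4}$$

which makes sufficient descent automatic. Stanimirović et al. [8] combined (4) and Algorithm 1 with hybrid parameters. Descent methods of HS type were analyzed under Wolfe conditions in [9]; see also the survey [10]. Li and Zhou [11] treated a modified Polak-Ribière-Polyak method, whose denominator is $\|g_{k-1}\|^2$, under the standard Armijo search. Complexity bounds of order $\varepsilon^{-2}$ for CG methods with backtracking were obtained in [12,13,14] by means of restarts or safeguards.

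Jong, Kim and Ri [1] proposed the AWHCG method. It takes the smaller of two weighted HS and FR parameters, with denominators safeguarded by constants $\tau_1,\tau_2>0$. It also replaces the number 1 in (4) by an adaptive parameter that keeps $l_k\ge\theta>0$. Their main result [1, Theorem 2] is $\liminf\|g_k\|=0$ for $C^2$ functions with bounded level sets. The proof does not use the sign of $l_k$. It uses $\tau_2>0$, which keeps the angle between $d_k$ and $-g_k$ away from $\pi/2$. For such gradient-related directions, stationarity of cluster points is classical even for $C^1$ functions [15, Sect. 1.2].

We show that the sign of $l_k$ makes the safeguards unnecessary. All the following results assume a bounded level set.

* For $f\in C^1$ and $\theta>0$, we have $\liminf\|g_k\|=0$ for all weights, even if $\tau_1=\tau_2=0$ and the FR term is omitted. Every cluster point lies between two stationary cluster points, and the iterates converge if distinct stationary points have distinct values (Theorem 2).
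* These conclusions hold for a wider class of methods (Theorem 1). In particular, the HS theorem of [6] needs no Lipschitz condition, and Algorithm 1 can replace its Wolfe search.
* For Lipschitz gradients we give an explicit iteration bound (Theorem 3) and, for $n\ge2$, a necessary and sufficient condition on the parameters for global convergence (Theorem 4).

We know of no earlier convergence theorem on general nonconvex functions that combines the unmodified HS denominator with Armijo backtracking alone.

Three ingredients of the proof come from earlier work. Playing slowly turning directions against boundedness of the iterates is the idea of [6]. Normalizing $d_k$ by $g_k^Td_k$ follows Dai and Yuan [16]. The estimate of length by total turning is a polygonal form of a classical inequality; see [17]. The additional observation is that one quantity controls both the contraction of the normalized direction and its turning. That quantity therefore needs no positive lower bound.

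Section 2 states the method, and Section 3 proves its convergence. Section 4 gives two counterexamples and the exact range of parameters. Section 5 concludes.

## 2. THE AWHCG METHOD WITHOUT SAFEGUARDS

The following is the algorithm of [1] with a larger range of parameters. The original corresponds to $\tau_1,\tau_2,\theta>0$ and $w_2<\infty$. Tolerance-based stopping tests are omitted.

**Algorithm 2 (AWHCG method with optional safeguards)**

**Step 0.** Choose $x_0\in R^n$, $\rho,\alpha\in(0,1)$, $\lambda_0,w_1>0$, $w_2\in(0,\infty]$, $\tau_1,\tau_2\ge0$ and $\theta\in[-\infty,\infty)$. Put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

**Step 1.** Obtain $t_k$ from Algorithm 1, put $x_{k+1}=x_k+t_kd_k$, and increase $k$ by one. Stop if $g_k=0$.

**Step 2.** Compute

$$\beta_k^{HS1}=\frac{y_{k-1}^Tg_k}{\max\{y_{k-1}^Td_{k-1},\tau_1\|g_k\|\|d_{k-1}\|\}},\qquad \beta_k^{FR1}=\frac{\|g_k\|^2}{\max\{\|g_{k-1}\|^2,\tau_2\|g_k\|\|d_{k-1}\|\}},$$

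$$\beta_k=\max\{0,\min\{w_1\beta_k^{HS1},w_2\beta_k^{FR1}\}\}. \tag{5}$$

**Step 3.** Put

$$\lambda_k=\max\left\{\lambda_{k-1},\ \theta-\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\right\},\qquad l_k=\lambda_k+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{6}$$

Define $d_k$ by (2) and return to Step 1.

If the denominator of $\beta_k^{HS1}$ vanishes, any finite value may be assigned to $\beta_k^{HS1}$. No result below depends on this choice. The value $w_2=\infty$ means that the FR term is omitted, and in that case we set $\tau_2=0$. The values $\theta=-\infty$ and $\lambda_0=1$ give (4). In statements about limits we assume that the sequence is infinite.

**Remark 1.** Take $\tau_1=\tau_2=0$, $w_1=\lambda_0=\theta=1$ and $w_2\ge1$. With exact steps on a strictly convex quadratic, (5) and (6) reproduce the linear CG method. A positive safeguard destroys this property. It gives $\beta_1\le(w_i/\tau_i)\|g_1\|/\|g_0\|$, whereas conjugacy requires $\beta_1=\lambda_1\|g_1\|^2/\|g_0\|^2$, and $\|g_1\|/\|g_0\|$ is unbounded over such quadratics.

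We use the notation

$$\delta_k=-g_k^Td_k,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad p_k=\frac{\delta_k}{\|d_k\|}\le\|g_k\|.$$

**Lemma 1.** *For $k\ge1$, Algorithm 2 satisfies $\delta_k=\lambda_k\|g_k\|^2$, $\lambda_k\ge\lambda_0$, $l_k\ge\theta$ and*

$$\beta_k\,y_{k-1}^Td_{k-1}\le w_1\|g_k\|\|y_{k-1}\|. \tag{7}$$

**Proof.** Let $\Pi_k$ be the orthogonal projection onto $g_k^\perp$. By (2) and (6),

$$d_k=-\lambda_kg_k+\beta_k\Pi_kd_{k-1}. \tag{8}$$

This gives the formula for $\delta_k$. The bounds on $\lambda_k$ and $l_k$ follow from (6). Inequality (7) is trivial unless $\beta_k$ and $y_{k-1}^Td_{k-1}$ are both positive. In that case (5) gives $\beta_k\le w_1\beta_k^{HS}$, which implies (7). ∎

Thus every $d_k$ is a descent direction, and Algorithm 1 terminates. For a general iteration (2) with $\delta_k>0$, define $\lambda_k=\delta_k/\|g_k\|^2$ for $k\ge1$. This agrees with Lemma 1.

**Lemma 2.** *Consider (2) with $\delta_k>0$ for all $k$. Put $v_k=d_k/\delta_k$ and, for $k\ge1$, put $\mu_k=l_k/\lambda_k$ and $r_k=\beta_k\delta_{k-1}/\delta_k$. Then $\|v_k\|=1/p_k$ and*

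$$v_k=r_kv_{k-1}-\mu_k\frac{g_k}{\|g_k\|^2},\qquad r_k=1-\mu_k+\frac{\beta_k\,y_{k-1}^Td_{k-1}}{\lambda_k\|g_k\|^2}. \tag{9}$$

**Proof.** Dividing the formula for $d_k$ by $\delta_k$ gives the first identity. Since $g_k^Td_{k-1}=y_{k-1}^Td_{k-1}-\delta_{k-1}$, we have

$$\delta_k=l_k\|g_k\|^2-\beta_ky_{k-1}^Td_{k-1}+\beta_k\delta_{k-1}.$$

Division by $\delta_k$ gives the second identity. ∎

## 3. CONVERGENCE ANALYSIS

**Assumption 1.** *The function $f$ is $C^1$ on $R^n$, and $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded.*

**Assumption 2.** *Assumption 1 holds, and there are $R,M>0$ such that $g$ is $M$-Lipschitz on $\mathcal N=\{x:\operatorname{dist}(x,\mathcal L)\le R\}$.*

**Remark 2.** The hypothesis of [1] implies Assumption 2. Under Assumption 1 alone, we define $\mathcal N$ with $R=1$. Let $D$ be the diameter of $\mathcal L$, let $\gamma=\max_{\mathcal L}\|g\|$, and let $\omega$ be the modulus of continuity of $g$ on the compact set $\mathcal N$. Since $g$ is bounded and uniformly continuous on $\mathcal L$, for each $\kappa>0$ there is $M_\kappa>0$ such that

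$$\|g(x)-g(x')\|\le\kappa+M_\kappa\|x-x'\|\qquad(x,x'\in\mathcal L). \tag{10}$$

The next lemma is a standard property of backtracking.

**Lemma 3.** *Suppose that $\delta_k\ge\underline\lambda\|g_k\|^2$ for all $k$, with $\underline\lambda>0$, and that $t_k$ is given by Algorithm 1. Under Assumption 1, $p_k\to0$. Under Assumption 2,*

$$f_k-f_{k+1}\ge c\,p_k^2,\qquad c=\rho\min\left\{\underline\lambda,\frac{\alpha R}{\gamma},\frac{\alpha(1-\rho)}{M}\right\}. \tag{11}$$

**Proof.** By (3), the iterates lie in $\mathcal L$ and $f_k-f_{k+1}\ge\rho p_k\|s_k\|$. If $t_k=1$, then $f_k-f_{k+1}\ge\rho\underline\lambda p_k^2$.

If $t_k<1$, the step $t_k/\alpha$ was rejected. The mean value theorem gives a point $z$ between $x_k$ and $x_k+s_k/\alpha$ with $(g(z)-g_k)^Tu_k>(1-\rho)p_k$. Hence

$$\|s_k\|>\alpha R\qquad\text{or}\qquad \omega(\|s_k\|/\alpha)>(1-\rho)p_k.$$

In every case, a positive lower bound on $p_k$ yields a positive lower bound on $f_k-f_{k+1}$. Since $f_k$ converges, $p_k\to0$. Under Assumption 2, the same cases give (11), because $\omega(t)\le Mt$ and $p_k\le\gamma$. ∎

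For Algorithm 2 we may take $\underline\lambda=\min\{1,\lambda_0\}$.

The following lemma is the main step. It concerns a block of iterations with large gradients and small slopes $p_k$. Its bounds do not depend on the length of the block.

**Lemma 4.** *Let Assumption 1 hold, and consider (2) with $\delta_k>0$ and $x_k\in\mathcal L$. Let $\eta,A>0$, $H=1+AD$ and $1\le a\le b$. Suppose that, for $a\le k\le b$,*

$$\|g_k\|\ge\eta,\qquad\mu_k\ge0,\qquad 0\le r_k\le1-\frac{\mu_k}{2}+A\|s_{k-1}\|, \tag{12}$$

*and $p_k\le\eta/(8H)$. Then*

$$p_b\ge e^{-AD}p_{a-1} \tag{13}$$

*and*

$$\sum_{k=a}^b\|u_k-u_{k-1}\|\le\frac{8e^{2H}}{\eta}\,p_b. \tag{14}$$

**Proof.** By (12), $\mu_k\le2H$. Put $z_k=\mu_kp_k/\eta$. Then

$$z_k\le\frac{\mu_k}{8H}\le\frac14. \tag{15}$$

By (9), $\|v_k-r_kv_{k-1}\|\le z_k\|v_k\|$. In particular, $r_k>0$. Nonzero vectors $v,v'$ satisfy $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$, so

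$$\|u_k-u_{k-1}\|\le2z_k. \tag{16}$$

We also have $(1-z_k)\|v_k\|\le r_k\|v_{k-1}\|$. Using $\ln r_k\le r_k-1$ and $-\ln(1-z_k)\le2z_k$, we obtain

$$\ln\frac{p_{k-1}}{p_k}\le2z_k-\frac{\mu_k}{2}+A\|s_{k-1}\|. \tag{17}$$

Let $a-1\le j<b$. Since $\|s_i\|=u_i^T(x_{i+1}-x_i)$, summation by parts and (16) give

$$\begin{aligned}\sum_{i=j}^{b-1}\|s_i\|&=u_{b-1}^T(x_b-x_j)-\sum_{i=j+1}^{b-1}(u_i-u_{i-1})^T(x_i-x_j)\\&\le D+2D\sum_{i=j+1}^bz_i.\end{aligned} \tag{18}$$

Put $m_j=\sum_{k=j+1}^b\mu_k$. Summing (17), and then using (18) and (15), we find

$$\ln\frac{p_j}{p_b}\le AD+\sum_{k=j+1}^b\left(2Hz_k-\frac{\mu_k}{2}\right)\le AD-\frac{m_j}{4}. \tag{19}$$

This also holds for $j=b$, with $m_b=0$. The case $j=a-1$ proves (13).

Since $m_{k-1}-m_k=\mu_k\le2H$,

$$\sum_{k=a}^b\mu_ke^{-m_k/4}\le e^{H/2}\sum_{k=a}^b\int_{m_k}^{m_{k-1}}e^{-t/4}\,dt\le4e^{H/2}.$$

Combining this with (16) and (19) gives

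$$\sum_{k=a}^b\|u_k-u_{k-1}\|\le\frac2\eta\sum_{k=a}^b\mu_kp_k\le\frac{8e^{AD+H/2}}{\eta}\,p_b,$$

which implies (14). ∎

We record a consequence that requires no upper bound on $p_k$. If (12) holds for $k_0<k\le b$, then

$$p_b\ge e^{-AD}\min\left\{p_{k_0},\frac{\eta}{8H}\right\}. \tag{20}$$

This is clear if $b=k_0$ or $p_b>\eta/(8H)$. Otherwise, let $a-1$ be the last index $k\in[k_0,b)$ with $p_k>\eta/(8H)$, or $k_0$ if there is none, and apply (13).

**Theorem 1.** *Let Assumption 1 hold. Consider an iteration (2) with $x_k\in\mathcal L$ and $p_k\to0$. Suppose that there is $W>0$ such that, for all $k\ge1$, we have $\delta_k>0$, $l_k\ge0$, $\beta_k\ge0$ and*

$$\beta_k\,y_{k-1}^Td_{k-1}\le W\|g_k\|\Big(\min\{l_k,\lambda_k\}\|y_{k-1}\|+\lambda_k\|s_{k-1}\|\Big). \tag{21}$$

*Then $\liminf_{k\to\infty}\|g_k\|=0$. Moreover, every cluster point of $\{x_k\}$ lies on a segment, possibly a single point, whose endpoints are stationary cluster points.*

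**Proof.** Fix $\eta>0$ and use (10) with $\kappa=\eta/(2W)$. Whenever $\|g_k\|\ge\eta$, (9) and (21) give

$$\begin{aligned}0\le r_k&\le1-\mu_k+\frac W\eta\Big(\min\{\mu_k,1\}\|y_{k-1}\|+\|s_{k-1}\|\Big)\\&\le1-\frac{\mu_k}{2}+A\|s_{k-1}\|,\end{aligned}$$

where $A=W(M_\kappa+1)/\eta$. Thus (12) holds at every such index. If $\|g_k\|\ge\eta$ for all large $k$, then (20) contradicts $p_k\to0$. This proves the first assertion.

Let $\Omega$ be the compact set of cluster points. Suppose that $x_{k_i}\to\bar x$ and $g(\bar x)\ne0$, and fix $0<\eta<\|g(\bar x)\|$. For large $i$, let $[a_i,b_i]$ be the maximal block of consecutive indices containing $k_i$ on which $\|g_k\|\ge\eta$. By the first assertion, $b_i<\infty$ and $a_i\to\infty$. Since $p_k\to0$, Lemma 4 applies for large $i$ and gives

$$\Theta_i:=\sum_{k=a_i}^{b_i}\|u_k-u_{k-1}\|\to0.$$

For $a_i-1\le k\le b_i+1$, let $\ell_k$ be the length of the polygonal path from $x_{a_i-1}$ to $x_k$. All directions along this path are within $\Theta_i$ of $u_{a_i-1}$. Therefore

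$$\|x_k-x_{a_i-1}-\ell_ku_{a_i-1}\|\le\Theta_i\ell_k.$$

Taking $k=b_i+1$ shows that $(1-\Theta_i)\ell_{b_i+1}\le D$. It follows that

$$\operatorname{dist}\big(x_{k_i},[x_{a_i-1},x_{b_i+1}]\big)\le\frac{2\Theta_iD}{1-\Theta_i}\to0.$$

Passing to a subsequence, we obtain $z_\eta,z'_\eta\in\Omega$ with $\bar x\in[z_\eta,z'_\eta]$. By maximality of the blocks, the gradient norms at these two points are at most $\eta$. Letting $\eta\to0$ and using compactness of $\Omega$ completes the proof. ∎

We can now state the improvement of [1, Theorem 2].

**Theorem 2.** *Let $\{x_k\}$ be generated by Algorithm 2, with any weights and any $\tau_1,\tau_2\ge0$. Suppose that Assumption 1 holds and $\theta>0$, or that Assumption 2 holds and $\theta\ge0$. Put $f^*=\lim f_k$ and $S=\{x:g(x)=0,\ f(x)=f^*\}$. Then:*

*(i) $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) Every cluster point lies on a segment whose endpoints are stationary cluster points.*

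*(iii) If $S$ is convex, then $g_k\to0$. If $S$ has only one point, the whole sequence converges to it. The latter holds whenever distinct stationary points have distinct values.*

**Proof.** Lemmas 1 and 3 give $\delta_k>0$, $l_k\ge0$ and $p_k\to0$. If $\theta>0$, then (7) implies (21) with $W=w_1/\min\{\theta,\lambda_0\}$. Under Assumption 2 with $\theta\ge0$, it implies (21) with $W=w_1M/\lambda_0$. Theorem 1 yields (i) and (ii).

All cluster points have value $f^*$. By (ii), they lie in the convex hull of $S$. Since the sequence is bounded, (iii) follows. ∎

**Corollary 1.** *Let $f\in C^2(R^n)$. For almost every $q\in R^n$, the function $f_q(x)=f(x)-q^Tx$ has the following property. From every starting point with a bounded level set, Algorithm 2 with $\theta\ge0$ stops at, or converges to, a stationary point of $f_q$.*

**Proof.** We use a standard genericity argument. By Sard's theorem, almost every $q$ is a regular value of the $C^1$ map $g$. Cover the points with nonsingular Hessian by countably many open sets on which $g$ has a $C^1$ inverse $z_i$. The function $q\mapsto f_q(z_i(q))-f_q(z_j(q))$ has gradient $z_j(q)-z_i(q)$. Its zeros with $z_i(q)\ne z_j(q)$ therefore form a null set.

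Hence, for almost every $q$, distinct stationary points of $f_q$ have distinct values. Apply Theorem 2(iii). ∎

**Remark 3.** The proof of Theorem 2 uses (5) only through $\beta_k\ge0$ and (7). The weights may therefore be selected anew at every iteration, as envisaged in [1], provided that $w_1$ stays bounded.

Theorem 1 also applies to the method $l_k=1$, $\beta_k=\max\{0,\beta_k^{HS}\}$ of [6] under its sufficient descent hypothesis. With Algorithm 1, this follows from Lemma 3, taking $\beta_k=0$ if the denominator vanishes. With a Wolfe search, $p_k\to0$ follows from $(1-\sigma)p_k\le\omega(\|s_k\|)$ and $p_k\|s_k\|\to0$. Assumption 1 suffices in both cases.

**Theorem 3.** *Let Assumption 2 hold and $\theta\ge0$. If Algorithm 2 has $\|g_k\|\ge\varepsilon>0$ for $0\le k<K$, then*

$$K\le\frac{64(1+E)^2e^{2E}\,(f_0-\min f)}{c\,\varepsilon^2},\qquad E=\frac{w_1MD}{\lambda_0\varepsilon},$$

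*where $c$ is given by (11) with $\underline\lambda=\min\{1,\lambda_0\}$. In particular, the choice $\lambda_0\ge\max\{1,w_1/\varepsilon\}$ gives $K=O(\varepsilon^{-2})$.*

**Proof.** By (7) and (9), condition (12) holds for $1\le k<K$ with $\eta=\varepsilon$ and $A=w_1M/(\lambda_0\varepsilon)$. Since $p_0=\|g_0\|\ge\varepsilon$, (20) gives $p_k\ge\varepsilon e^{-E}/(8(1+E))$ for $k<K$. Summing (11) proves the bound. For the stated choice of $\lambda_0$, we have $E\le MD$ and $\underline\lambda=1$. ∎

For fixed $\lambda_0$ and $w_1$, this bound is exponential in $1/\varepsilon$. It counts iterations, and does not count the function evaluations inside Algorithm 1.

For completeness, we include the cases that known arguments already cover. Part (i) below is the gradient-related argument [15], and part (ii) is the FR argument of [7].

**Lemma 5.** *For Algorithm 2 with any $\theta$, the following hold.*

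*(i) Under Assumption 1, if $\tau_1+\tau_2>0$, then $g_k\to0$.*

*(ii) Under Assumption 2, if $w_2\le1$, then $\liminf\|g_k\|=0$.*

**Proof.** (i) By (5), $\beta_k\|d_{k-1}\|\le C$, where $C=2\gamma w_1/\tau_1$ if $\tau_1>0$, and $C=\gamma w_2/\tau_2$ otherwise. By (8),

$$\frac1{p_k}\le\frac1{\|g_k\|}+\frac{C}{\lambda_0\|g_k\|^2}.$$

Hence $p_k\to0$ forces $g_k\to0$.

(ii) For $k\ge2$ we have $r_k\le\lambda_{k-1}/\lambda_k\le1$. The two terms in (8) are orthogonal, so $p_k^{-2}\le\|g_k\|^{-2}+p_{k-1}^{-2}$. If the gradients were bounded away from zero, then $p_k^{-2}=O(k)$ and $\sum p_k^2=\infty$. This contradicts (11). ∎

## 4. COUNTEREXAMPLES AND THE EXACT RANGE OF PARAMETERS

This section tests the limits of Theorem 2 with two examples in $R^2$. In both, $y_{k-1}^Td_{k-1}>0$ at every iteration, so the convention for a vanishing denominator is never used. We write $x=(x^{(1)},x^{(2)})$ and denote the coordinate vectors by $e_1,e_2$. Fix a smooth function $\chi$ that is supported in the unit disc and equals 1 near the origin.

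The first example shows that $l_k\ge0$ cannot be relaxed to any negative lower bound.

**Example 1.** *Let $\tau_1=\tau_2=0$, $w_2>1$ and $\theta<0$, with the other parameters arbitrary. For every integer $N\ge2$, there are a coercive $f\in C^N(R^2)$ and a starting point from which Algorithm 2 converges to a nonstationary point.*

**Proof.** Write $\lambda=\lambda_0$ and $b=\min\{w_1,w_2\}$.

*Step 1: first coordinates and step sizes.* Choose an integer $J$ so large that $B_0=\alpha^{-1/J}$ satisfies $B_0<w_2$ and $\lambda(1-B_0)>\theta$. Take $B\in(1,B_0)$ so close to $B_0$ that $\kappa=\alpha B^J<1$ satisfies $\nu:=\ln\alpha/\ln\kappa>N$. For all integers $k$ and all $j\ge1$, put

$$t_k=\alpha^{\lfloor k/J\rfloor},\qquad h_k=bB^{k-1}t_k,\qquad \xi_k=-\sum_{i\ge k}h_i,\qquad \zeta_{k,j}=\xi_k+\alpha^{-j}h_k.$$

Increasing $k$ by $J$ multiplies $t_k$ by $\alpha$, and multiplies $h_k$, $\xi_k$ and $\zeta_{k,j}$ by $\kappa$.

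Let $Z=\{\xi_k:k\in\mathbb Z\}\cup\{0\}$. A coincidence $\zeta_{k,j}\in Z$ means that $\alpha^{-j}=\sum_{i=k}^mh_i/h_k$ for some $k+1\le m\le\infty$. The right side is strictly increasing in $B$. By avoiding countably many values of $B$, we may therefore assume that no $\zeta_{k,j}$ lies in $Z$.

Define $\psi(\xi)=\xi^\nu$ for $\xi\ge0$ and $\psi(\xi)=|\xi|^\nu Q(\ln|\xi|)$ for $\xi<0$. Here $Q\ge0$ is smooth, has period $|\ln\kappa|$, and vanishes exactly at the points $\ln|\xi_k|$. Then $\psi\in C^N(R)$, its zero set is $Z$, $\psi'(\xi_k)=0$, and $\psi(\kappa\xi)=\alpha\psi(\xi)$.

The ratio $\psi(\zeta_{k,j})/(\alpha^{-j}t_k)$ is positive and periodic in $k$, and it tends to infinity with $j$. After multiplying $\psi$ by a constant, we have

$$\psi(\zeta_{k,j})\ge2\lambda\alpha^{-j}t_k\qquad\text{for all }k,j. \tag{22}$$

The negative numbers $\zeta_{k,j}$ form finitely many orbits under multiplication by powers of $\kappa$. Hence there are radii $\varrho_k\in(0,1)$, $k\ge1$, such that the intervals $[\xi_k-\varrho_k,\xi_k+\varrho_k]$ are disjoint and contain none of the numbers $\zeta_{i,j}$.

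*Step 2: gradients and directions.* Put $g_0=-e_1$ and $g_1=e_2$. Then (5) and (6) give $\beta_1=b$, $\lambda_1=\lambda$ and $d_1=(b,-\lambda)$. We choose the later gradients within a small distance $\epsilon_0\le1/10$ of $e_2$, in such a way that

$$\lambda_k=\lambda,\qquad d_k^{(1)}=bB^{k-1}. \tag{23}$$

Suppose that this has been done up to index $k-1\ge1$. For a vector $G$ near $g_{k-1}$, let $\beta(G)$ be the number for which

$$-\lambda G+\beta(G)\left(d_{k-1}-\frac{G^Td_{k-1}}{\|G\|^2}G\right)$$

has first coordinate $bB^{k-1}$. Since $g_{k-1}^Td_{k-1}=-\lambda\|g_{k-1}\|^2$,

$$\beta_*:=\beta(g_{k-1})=\frac{Bd_{k-1}^{(1)}+\lambda g_{k-1}^{(1)}}{d_{k-1}^{(1)}+\lambda g_{k-1}^{(1)}}.$$

As $d_{k-1}^{(1)}\ge b$, we can fix $\epsilon_0$, independently of $k$, so that the denominator is positive and $1<\beta_*<B_0$. Thus $\beta(G)$ is smooth near $g_{k-1}$. The vectors $g_{k-1}$ and $d_{k-1}$ are linearly independent, since otherwise $d_{k-1}=-\lambda g_{k-1}$ and the denominator would vanish.

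Consider

$$\Phi(y)=y^T\big(w_1(g_{k-1}+y)-\beta(g_{k-1}+y)\,d_{k-1}\big).$$

We have $\Phi(0)=0$, and $\nabla\Phi(0)=w_1g_{k-1}-\beta_*d_{k-1}$ is not a multiple of $d_{k-1}$. By the implicit function theorem, $\Phi$ has arbitrarily small zeros $y$ with $y^Td_{k-1}>0$.

For such a zero, put $g_k=g_{k-1}+y$. Then $w_1\beta_k^{HS}=\beta(g_k)$. As $y\to0$,

$$\beta(g_k)\to\beta_*<w_2,\qquad\beta_k^{FR}\to1,\qquad\lambda+\beta(g_k)\frac{g_k^Td_{k-1}}{\|g_k\|^2}\to\lambda(1-\beta_*)>\theta.$$

For small $y$, formulas (5) and (6) therefore give $\beta_k=\beta(g_k)$ and (23).

Once $d_k$ is known, set

$$\epsilon_k=\min\left\{2^{-k}\varrho_k^N,\ \frac{(1-\rho)\lambda}{2\|d_k\|}\right\}\qquad(k\ge1),$$

and require $\|g_{k+1}-g_k\|\le2^{-k}\min\{\epsilon_0,\dots,\epsilon_k\}$. Then the gradients stay within $\epsilon_0$ of $e_2$ and converge to some $g_*\ne0$, with $\|g_k-g_*\|\le\epsilon_k$. Since $0.9\le\|g_k\|\le1.1$,

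$$\rho\lambda\|g_k\|^2\le-g_*^Td_k<2\lambda\qquad(k\ge1). \tag{24}$$

*Step 3: the objective.* Put $x_1=(\xi_1,0)$, $x_0=x_1-e_1$ and $x_{k+1}=x_k+t_kd_k$ for $k\ge1$. By (23), $x_k^{(1)}=\xi_k$ for $k\ge1$. The identity $g_k^Td_k=-\lambda\|g_k\|^2$ gives $\|d_k\|=O(B^k)$. Hence $\|s_k\|=O(h_k)$, and $x_k$ converges.

Choose $R_1>\sup_k\|x_k\|$ and define

$$\begin{aligned}f(x)={}&g_*^Tx+\psi(x^{(1)})+\max\{0,\|x\|^2-R_1^2\}^{N+1}\\&+\sum_{k\ge1}\chi\!\left(\frac{x-x_k}{\varrho_k}\right)(g_k-g_*)^T(x-x_k)+\varphi(x).\end{aligned}$$

Here $\varphi$ is smooth, is supported within distance $1/2$ of $x_0$, and is chosen so that $\nabla f(x_0)=g_0$ and $f(x_0)=f(x_1)+1$. The $k$th term of the series has $C^N$ norm $O(2^{-k})$. Thus $f$ is $C^N$ and coercive. For $k\ge1$ we have $f(x_k)=g_*^Tx_k$ and $\nabla f(x_k)=g_k$.

The step $t_0=1$ satisfies (3), and so does each $t_k$ with $k\ge1$, by (24). A longer trial step $t=\alpha^{-j}t_k$ leads to a point with first coordinate $\zeta_{k,j}$, where the series and $\varphi$ vanish. By (22) and (24),

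$$f(x_k+td_k)\ge f(x_k)+tg_*^Td_k+2\lambda t>f(x_k),$$

so that step is rejected. Algorithm 2 therefore generates $\{x_k\}$, and the gradient at the limit is $g_*\ne0$. ∎

**Theorem 4.** *Fix $n\ge2$ and the parameters of Algorithm 2. The algorithm stops at a stationary point or satisfies $\liminf\|g_k\|=0$, for every $f$ and $x_0$ satisfying Assumption 2, if and only if*

$$\tau_1+\tau_2>0\qquad\text{or}\qquad w_2\le1\qquad\text{or}\qquad\theta\ge0.$$

**Proof.** Sufficiency follows from Lemma 5 and Theorem 2. Necessity follows from Example 1, after adding the squares of the remaining coordinates if $n>2$. ∎

In particular, without safeguards the nonadaptive direction (4) admits exactly the weights $w_2\le1$, while the adaptive direction of [1] admits all weights.

The second example shows that Theorem 2 cannot assert $g_k\to0$ in general.

**Example 2.** *Let $\tau_1=\tau_2=0$, $w_2=\infty$ and $\theta>0$, with the other parameters arbitrary. There are a coercive $f\in C^\infty(R^2)$ and a starting point for which Algorithm 2 has a nonstationary cluster point.*

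**Proof.** Take the regular hexagon in the lower half-plane whose top side joins $P_0=(-1,0)$ to $P_2=(1,0)$. Denote its remaining vertices, clockwise, by $P_3,\dots,P_6$, and put $P_1=(0,0)$. For a small $\epsilon>0$ and $j\ge0$, the iterates will be

$$x_{7j+i}=P_i+\frac{\epsilon}{j+1}e_1\quad(0\le i\le6,\ i\ne2),\qquad x_{7j+2}=P_2+\frac{\epsilon}{j+1}e_1-\epsilon_je_2,$$

where $0<\epsilon_j\le\epsilon/(j+1)$ is chosen below. Fix an integer $J$ with $\alpha^J\le1/8$.

*Step 1: one cycle.* Suppose that $d_{7j}=e_1$, $t_{7j}=1$ and $g_{7j}=-\eta_je_1$, with $0<\eta_j\le e^{-j}$. For $j=0$ we take $\eta_0=1$.

At $k=7j+1$, put $g_k=(\zeta-\eta_j,1)$ with $0<\zeta<\eta_j$. Then $y_{k-1}^Td_{k-1}=\zeta$ and

$$\beta_k=w_1\frac{1+\zeta(\zeta-\eta_j)}{\zeta}\to\infty\qquad(\zeta\to0).$$

For small $\zeta$, (6) gives $l_k=\theta$ and

$$\Lambda_j:=\lambda_k=\theta+\frac{\beta_k(\eta_j-\zeta)}{\|g_k\|^2},\qquad d_k=\big(\beta_k+\theta(\eta_j-\zeta),\,-\theta\big).$$

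By continuity, there are arbitrarily small $\zeta$ for which $t_k:=1/d_k^{(1)}$ is a positive integer power of $\alpha$. Put $\epsilon_j=\theta t_k$, so that $s_k=t_kd_k$. Along these values of $\zeta$,

$$\Lambda_j\to\infty,\qquad\epsilon_j\to0,\qquad p_k\to\eta_j,\qquad t_k\delta_k\to\eta_j.$$

For $k=7j+i$ with $2\le i\le7$, prescribe

$$t_k=\alpha^{J(7-i)},\qquad g_k=-\frac{s_k}{\Lambda_jt_k}.$$

We claim that $y_{k-1}^Tg_k<0<y_{k-1}^Td_{k-1}$ at these indices. This gives $\beta_k=0$, $\lambda_k=\Lambda_j$ and $t_kd_k=s_k$.

For $i=2$, the direction of $g_k$ is close to $(-1/2,\sqrt3/2)$, so $g_{k-1}^Tg_k\ge\|g_k\|/2$. For small $\zeta$ we have $\|g_k\|<\min\{1/2,p_{k-1}\}$, and both inequalities follow.

For $3\le i\le7$, we have $\|g_k\|\le\|g_{k-1}\|/4$, and the cosine of the angle between these vectors exceeds $1/3$. Since $d_{k-1}=-\Lambda_jg_{k-1}$, both inequalities follow again.

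Choose $\zeta$ small enough that also $\Lambda_j\ge e^{j+1}$, $\epsilon_j\le\epsilon/(j+1)$ and $t_{7j+1}\delta_{7j+1}\le2\eta_j$. The construction then continues with $\eta_{j+1}=1/\Lambda_j$.

*Step 2: the objective.* In cycle $j$ we have $t_k\delta_k=O(e^{-j})$. Hence $\phi_k:=\sum_{i\ge k}t_i\delta_i=O(e^{-j})$.

Choose a smooth coercive function $F$ with the following properties. It equals zero within distance $3\epsilon$ of the six vertices. It equals $x^{(2)}$ within distance $3\epsilon$ of $P_1$. It exceeds $\phi_0$ outside the seven discs of radius $4\epsilon$ about these points. Both $\phi_k-F(x_k)$ and $g_k-\nabla F(x_k)$ are $O(e^{-j})$.

The iterates are centres of disjoint discs, contained in the discs of radius $3\epsilon$, whose radii $\varrho_k$ are a fixed multiple of $(j+1)^{-2}$. Therefore the series in

$$f(x)=F(x)+\sum_{k\ge0}\chi\!\left(\frac{x-x_k}{\varrho_k}\right)\Big(\phi_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big)$$

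converges in every $C^N$ norm. The resulting function is smooth and coercive, with $f(x_k)=\phi_k$ and $\nabla f(x_k)=g_k$.

Each prescribed step satisfies (3), because $\phi_k-\phi_{k+1}=t_k\delta_k$. Longer trial steps occur only if $k$ is not a multiple of 7. They lead to points $x_k+Ts_k$ with $T\ge1/\alpha$, beyond a vertex of the hexagon. The distance of such a point from the hexagon is at least

$$(T-1)\left(\frac{\sqrt3}{2}-4\epsilon\right)-2\epsilon,$$

which exceeds $4\epsilon$ for small $\epsilon$. There $f>\phi_0$, so these steps are rejected.

Algorithm 2 thus generates the prescribed sequence. Its cluster point $P_1$ has gradient $e_2$, and is the midpoint of the stationary cluster points $P_0$ and $P_2$. ∎

## 5. CONCLUSION

On $C^1$ functions with a bounded level set, the AWHCG method with $\theta>0$ satisfies $\liminf\|g_k\|=0$ without its two safeguards and without the FR bound. Its cluster points lie on segments between stationary cluster points, so the iterates converge whenever distinct stationary points have distinct values. For Lipschitz gradients and $n\ge2$, Theorem 4 gives the exact set of parameters that guarantee global convergence. When the safeguards are absent and $w_2>1$, the threshold is $\theta=0$.

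Two questions are left open. The first is whether $\theta=0$ suffices for $C^1$ functions. The second is whether the iteration bound of Theorem 3 can be improved when $\lambda_0$ does not depend on the tolerance.

## REFERENCES

[1] Jong, Y., Kim, Y., & Ri, D. (2026). A new adaptive weighted hybrid conjugate gradient method for unconstrained optimization problems. *Journal of Decision Science and Optimization*, *2*(2), 97-112.

[2] Hestenes, M. R., & Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, *49*(6), 409-436.

[3] Fletcher, R., & Reeves, C. M. (1964). Function minimization by conjugate gradients. *The Computer Journal*, *7*(2), 149-154.

[4] Al-Baali, M. (1985). Descent property and global convergence of the Fletcher-Reeves method with inexact line search. *IMA Journal of Numerical Analysis*, *5*(1), 121-124.

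[5] Powell, M. J. D. (1984). Nonconvex minimization calculations and the conjugate gradient method. In *Numerical analysis* (Lecture Notes in Mathematics, Vol. 1066, pp. 122-141). Springer.

[6] Gilbert, J. C., & Nocedal, J. (1992). Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization*, *2*(1), 21-42.

[7] Zhang, L., Zhou, W., & Li, D. (2006). Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search. *Numerische Mathematik*, *104*, 561-572.

[8] Stanimirović, P. S., Ivanov, B., Djordjević, S., & Brajević, I. (2018). New hybrid conjugate gradient and Broyden-Fletcher-Goldfarb-Shanno conjugate gradient methods. *Journal of Optimization Theory and Applications*, *178*, 860-884.

[9] Narushima, Y., Yabe, H., & Ford, J. A. (2011). A three-term conjugate gradient method with sufficient descent property for unconstrained optimization. *SIAM Journal on Optimization*, *21*(1), 212-230.

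[10] Narushima, Y., & Yabe, H. (2014). A survey of sufficient descent conjugate gradient methods for unconstrained optimization. *SUT Journal of Mathematics*, *50*(2), 167-203.

[11] Li, L., & Zhou, W. (2014). On the convergence properties of the modified Polak-Ribière-Polyak method with the standard Armijo line search. *ANZIAM Journal*, *55*, E79-E89.

[12] Chan-Renous-Legoubin, R., & Royer, C. W. (2022). A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO Journal on Computational Optimization*, *10*, Article 100044.

[13] Mohammad, H., Muhammad, M. S., Mohammed, K., & Choi, H. (2026). *A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration* [Preprint]. arXiv:2612.02940.

[14] Kimiaei, M., & Babaie-Kafaki, S. (2026). *Safeguarded learning-assisted nonlinear conjugate gradient methods* [Preprint]. arXiv:2611.25707.

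[15] Bertsekas, D. P. (1999). *Nonlinear programming* (2nd ed.). Athena Scientific.

[16] Dai, Y. H., & Yuan, Y. (1999). A nonlinear conjugate gradient method with a strong global convergence property. *SIAM Journal on Optimization*, *10*(1), 177-182.

[17] Chakerian, G. D. (1962). An inequality for closed space curves. *Pacific Journal of Mathematics*, *12*(1), 53-57.
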